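# Classification of convex variable order structures and well-posedness of l-set optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A preorder on an open convex subset of a normed space is called convex if it satisfies a continuity and solidity condition and the upper and lower sets of each point are convex. Every such order is shown to come from a locally Lipschitz cone mapping, which is constant when the domain is the whole space. In $\mathbb R^n$, the cone mappings that arise are characterized by one first-order equation for the Gerstewitz function. The order is generated by half-spaces if its cones are smooth, or are polyhedral in $\mathbb R^n$ with a constant number of facets, but not in general. For ellipsoidal cones in $\mathbb R^n$, $n\ge3$, it is determined up to reversal by one quadratic form. Finally, when the cones share an interior direction along which the domain recedes, well-posedness of l-set convex problems with finitely many decision variables is characterized, for all convex orders in minimization and for smooth cones in maximization.

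*Keywords:* Variable order structure, l-set optimization, gap function, linear scalarization, well-posedness

## 1 Introduction

In set optimization, as proposed by Kuroiwa [2], the values of a set-valued objective are compared as whole sets by means of an ordering cone. Since preferences may change from one outcome to another, Yu [3] allowed the cone to vary. Such variable order structures are now studied in both vector and set optimization (see [4-7]).

Qu and Cheng [1] introduced well-posedness of l-set problems under a cone mapping $C$. Their Theorems 32 and 33 show that a convex problem with a unique solution is well-posed, because its gap function is convex. However, the convexity assumed there leaves the cones almost no room to vary. Let $x=tx_1+(1-t)x_2$ with $0<t<1$. Their hypotheses place a translate of $C(x_1)$ either in $C(x)$ or in $f(x)+C(x)$, where $f(x)$ is $C(x)$-bounded. In both cases $C(x_1)\subset C(x)$, so $C$ is constant on the relative interior of the feasible set. A similar obstruction for convex cone-valued mappings is noted in [5].

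This raises the question of which variable orders are compatible with convex optimization. The least one can ask is that the points above a given point, and those below it, form convex sets. We describe the preorders with this property under the regularity conditions (A1) and (A2) below. Neither cones nor differentiability are assumed. The main results are a differential criterion for arbitrary cones in $\mathbb R^n$ (Theorem 8), a representation by half-spaces for smooth cones and some others (Theorems 11 and 12), its failure in general (Example 13), and the classification of the ellipsoidal case for $n\ge3$ (Theorem 14). Nontransitive relations are not classified.

The closest earlier results on preferences assume completeness or a form of independence. Complete preferences with convex upper and lower sets are the betweenness preferences of Dekel [8]. Incomplete preferences are represented in [9] under independence and in [10] under a weakening of it. Quasi-convex scalarization of acyclic half-space structures was obtained by De Pascale and Pegon [11].

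There are also geometric precedents. Theorems 8, 11 and 14 are order analogues of Hamel's equation, the Busemann-Pogorelov representation and Beltrami's theorem in Hilbert's fourth problem [12]. For differentiable data, the mechanism behind Theorem 11 is that of special line complexes, or coisotropic hypersurfaces [13]. Smooth Lorentzian cone fields whose light rays are geodesics of a projective structure are treated in [14]. Orders defined by the shadow of a convex body appear in [15].

Throughout, $Y\ne\{0\}$ is a real normed space and $\Omega\subset Y$ is nonempty, open and convex. For a preorder $\preceq$ on $\Omega$, put
$$U(x)=\{y\in\Omega:x\preceq y\},\quad L(x)=\{y\in\Omega:y\preceq x\},\quad U(A)=\bigcup_{a\in A}U(a).$$
A set $A\subset\Omega$ is an *upper set* if $U(A)=A$. Write $x\ll y$ if $(x,y)$ is an interior point of the graph of $\preceq$. We call $\preceq$ a *convex order* if

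(A1) its graph is closed in $\Omega\times\Omega$, and $x\ll x$ never holds;

(A2) for each $x$, $\{y:x\ll y\}$ is dense in $U(x)$ and $\{y:y\ll x\}$ is dense in $L(x)$;

(A3) for each $x$, both $U(x)$ and $L(x)$ are convex.

As in [6], the cones are attached to outcomes, and $A\preceq^lB$ means $B\subset U(A)$. For $f:X\to2^\Omega$, the l-set problems are

(lP) find $\bar x\in X$ with $f(\bar x)\preceq^l f(y)$ for all $y\in X$;

(lQ) find $\bar x\in X$ with $f(y)\preceq^l f(\bar x)$ for all $y\in X$.

Section 2 collects the tools. Section 3 determines the structure of convex orders, and Section 4 relates them to half-spaces. Section 5 treats the gap functions and the well-posedness of (lP) and (lQ).

## 2 Preliminaries

**Definition 1.** A *cone mapping* $C$ assigns to each $x\in\Omega$ a closed convex cone $C(x)\neq Y$ with nonempty interior. For $x,y\in\Omega$, write $x\le_Cy$ if $y-x\in C(x)$. The mapping $C$ is called

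(i) *continuous*, if $\{(x,v):v\in C(x)\}$ is closed and $\{(x,v):v\in\operatorname{int}C(x)\}$ is open in $\Omega\times Y$;

(ii) *transitive*, if $\le_C$ is transitive;

(iii) *straight*, if $v\in C(x)$ implies $v\in C(x+tv)$ for all $t\in\mathbb R$ with $x+tv\in\Omega$.

Straightness means that $y-x\in C(x)$ if and only if $y-x\in C(y)$. Thus it says that the nondominated and the minimal elements of every set coincide, in the terminology of [5].

Let $C$ be continuous and put $C(x)^*=\{p\in Y^*:p\ge0\text{ on }C(x)\}$. The mapping $x\mapsto C(x)^*$ has closed graph. Each point of $\Omega$ has an open convex neighborhood $V$ on which all the cones contain one closed ball $B(e,r)$, $r>0$. The corresponding *Gerstewitz function* [16] is
$$\varphi(x,v)=\min\{\lambda\in\mathbb R:v+\lambda e\in C(x)\},\qquad x\in V,\ v\in Y.$$
It is continuous, and it is sublinear and $1/r$-Lipschitz in $v$. Moreover, $\varphi(x,v+\lambda e)=\varphi(x,v)-\lambda$. The function $\varphi(x,\cdot)$ is negative on $\operatorname{int}C(x)$, zero on $\partial C(x)$ and positive elsewhere. Its subdifferential at $v\in\partial C(x)$ is
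$$\{-p:\ p\in C(x)^*,\ p(v)=0,\ p(e)=1\}.\tag{1}$$

**Definition 2.** A point $v\in\partial C(x)$ is *smooth* if $\{p\in C(x)^*:p(v)=0\}$ is a single ray. The nonzero elements of this ray are its *normals*. A cone is *smooth* if all its nonzero boundary points are smooth. A pair $(x,v)$ with $v\in\partial C(x)$ is *stable* if $u$ is smooth for all $(y,u)$ near $(x,v)$ with $u\in\partial C(y)$.

By (1), $\varphi(x,\cdot)$ is Gâteaux differentiable at $v$ exactly when $v+\varphi(x,v)e$ is a smooth point. We also use three standard facts.

(F1) Let finite convex functions $g_j$ on $\mathbb R^m$ converge pointwise to a finite $g$, and let $v_j\to v$. If $g$ is differentiable at $v$, then any subgradients of $g_j$ at $v_j$ converge to $\nabla g(v)$ [17, Theorem 24.5].

(F2) The subdifferential of a finite convex function on $\mathbb R^m$ at $v$ is the closed convex hull of the limits of its gradients at points tending to $v$ [17, Theorem 25.6].

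(F3) A continuous function on an interval whose upper right Dini derivative is nowhere positive is nonincreasing.

## 3 Structure of convex orders

**Theorem 3.** *A preorder on $\Omega$ is a convex order if and only if it equals $\le_C$ for a continuous, transitive and straight cone mapping $C$. In this case*
$$U(x)=(x+C(x))\cap\Omega,\qquad L(x)=(x-C(x))\cap\Omega.\tag{2}$$

**Proof:** Let $C$ have the three properties. The graph of $\le_C$ is described both by $y-x\in C(x)$ and by $y-x\in C(y)$. This gives (2) and (A3). By continuity the graph is closed, and $x\ll y$ whenever $y-x$ is interior to $C(x)$ or to $C(y)$. Hence (A2) holds, and (A1) follows from $C(x)\ne Y$.

Conversely, let $\preceq$ be a convex order. We first show that
$$x\ll y\iff y\in\operatorname{int}U(x)\iff x\in\operatorname{int}L(y).\tag{3}$$
Let $y\in\operatorname{int}U(x)$. By (A2), the open set $\{w:w\ll y\}\cap\operatorname{int}U(x)$ is nonempty and contains some $w$ with $x\ll w$. Then $x'\preceq w\preceq y'$ for all $(x',y')$ near $(x,y)$, so $x\ll y$. The argument for $L$ is symmetric, and the remaining implications are trivial.

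Now let $x\ll x+v$ and put $x_t=x+tv$, considering only those $t$ with $x_t\in\Omega$. The set $J=\{t>0:x\preceq x_t\}$ is relatively closed. For $0<t\le1$, (A3) and (3) give $x\ll x_t$. If $t\in J$ and $t>1$, then $x_1\in[x,x_t]\subset L(x_t)$. Hence $x\in\operatorname{int}L(x_1)\subset\operatorname{int}L(x_t)$, and again $x\ll x_t$. Thus $J$ is also open, and $x\ll x_t$ for all $t>0$.

So in a relation $a\ll b$ we may move $b$ along the open ray from $a$ through $b$. By symmetry, we may also move $a$ along the open ray from $b$ through $a$. Given $s<t$, choose $T>\max\{t,0\}$. We obtain successively $x\ll x_T$, $x_s\ll x_T$ and
$$x_s\ll x_t.\tag{4}$$

Put $K(x)=\{v:x\ll x+tv\text{ for some }t>0\}$. By (A1)-(A3) and (3), this is a nonempty open convex cone not containing $0$. Let $C(x)$ be its closure, so that $\operatorname{int}C(x)=K(x)$. By (4), $\operatorname{int}U(x)=(x+K(x))\cap\Omega$. Taking closures in $\Omega$ shows that $\preceq$ equals $\le_C$. Since $\preceq$ is closed and $\ll$ is open, $C$ is continuous. Finally, (4) gives straightness for $v\in K(x)$, and the closed graph extends it to $v\in C(x)$. □

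In Lemma 4, Theorem 5 and Lemma 7, $C$ is the cone mapping of a convex order.

**Lemma 4.** *If $v\in C(x)$, then the set $\{p\in C(x+tv)^*:p(v)=0\}$ is the same for all $t$ with $x+tv\in\Omega$.*

**Proof:** Let $p\in C(x)^*$, $p(v)=0$ and $y=x+tv$. If $t>0$, then $U(y)\subset U(x)\subset\{p\ge p(y)\}$. If $t<0$, then $L(y)\subset L(x)\subset\{p\le p(y)\}$. In both cases (2) gives $p\in C(y)^*$. By straightness, $x$ and $y$ can be interchanged. □

**Theorem 5.** *Near each point of $V$ there is a constant $M$ such that*
$$|\varphi(x,v)-\varphi(x',v)|\le M\|v\|\,\|x-x'\|\quad\text{for all }v\in Y.\tag{5}$$
*If $\Omega=Y$, then $C$ is constant.*

**Proof:** Let $a,b\in V$ with $a\preceq b$, and let the closed balls of radius $R$ about $a$ and $b$ lie in $\Omega$. For a unit vector $v\in C(b)$ we have $a\preceq b\preceq b+Rv$, so $v+(b-a)/R\in C(a)$. For a unit vector $v\in C(a)$ we have $a-Rv\preceq a\preceq b$, so $v+(b-a)/R\in C(b)$ by (2).

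Put $\kappa=1+\|e\|/r$. For arbitrary $v$, apply these inclusions, after scaling, to $v+\varphi(b,v)e$ and $v+\varphi(a,v)e$. Both vectors have norm at most $\kappa\|v\|$, so
$$|\varphi(a,v)-\varphi(b,v)|\le\frac{\kappa}{rR}\|v\|\,\|b-a\|.$$
For $x,x'$ near the given point, take $b=x'+\|x-x'\|e/r$. Then $x\preceq b$ and $x'\preceq b$, and both points are within $\kappa\|x-x'\|$ of $b$. This proves (5) with $M=2\kappa^2/(rR)$. If $\Omega=Y$, let $R\to\infty$. Then $C$ is locally constant, hence constant. □

Condition (A2) cannot be omitted.

**Example 6.** On $\mathbb R^2$, let $C(x)=\mathbb R^2_+$ if $x_2\ge x_1$, and let $C(x)=D=\{v:0\le v_2\le v_1\}$ otherwise. Then $\le_C$ is a closed partial order. The set $L(y)$ equals $(y-\mathbb R_+^2)\cap\{x:x_2\ge x_1\}$ if $y_2\ge y_1$, and $y-D$ otherwise. Thus (A1) and (A3) hold, but $C$ is not constant.

**Lemma 7.** *Let $x\in V$, let $v\in\partial C(x)$ be smooth with normal $p$, and let $p(w)=0$. Then $\varphi(x+\varepsilon w,v)=o(\varepsilon)$ as $\varepsilon\to0$.*

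**Proof:** Scale $v$ so that $z=x+v\in V$. By Lemma 4, $v$ is a smooth boundary point of $C(z)$ with normal $p$. Hence $\lambda_\varepsilon=\varphi(z,v-\varepsilon w)=o(\varepsilon)$. The vector $v_\varepsilon=v-\varepsilon w+\lambda_\varepsilon e$ lies in $\partial C(z)$. By straightness and Lemma 4, it also lies in $\partial C(z-v_\varepsilon)$, that is,
$$\varphi(x+\varepsilon w-\lambda_\varepsilon e,\ v-\varepsilon w+\lambda_\varepsilon e)=0.$$
Put $g_\varepsilon(s)=\varphi(x+\varepsilon w,v+sw)$. By (5), $g_\varepsilon(-\varepsilon)=o(\varepsilon)$. The convex functions $g_\varepsilon$ converge to $g_0$, and $g_0'(0)=0$. By (F1), their slopes on $[-|\varepsilon|,|\varepsilon|]$ tend to $0$. Therefore $g_\varepsilon(0)=o(\varepsilon)$. □

In finite dimensions this infinitesimal property implies both transitivity and convexity.

**Theorem 8.** *Let $C$ be a continuous cone mapping on $\Omega\subset\mathbb R^n$. Then $\le_C$ is a convex order if and only if each point has a neighborhood $V$ with a Gerstewitz function $\varphi$ that is locally Lipschitz and satisfies*
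$$\nabla_x\varphi\wedge\nabla_v\varphi=0\quad\text{almost everywhere on }V\times\mathbb R^n.\tag{6}$$

**Proof:** Write $\hat v=v+\varphi(x,v)e\in\partial C(x)$. If $\varphi$ is differentiable at $(x,v)$, then it is differentiable at $(x,\hat v)$ with the same gradient, and $\hat v$ is smooth with normal $-\nabla_v\varphi$. Necessity therefore follows from Theorem 5, Rademacher's theorem and Lemma 7.

For sufficiency, note that $\nabla_v\varphi\cdot e=-1$. Thus (6) reads $\nabla_x\varphi=\mu\nabla_v\varphi$, where $\mu=-\nabla_x\varphi\cdot e$ is locally bounded, say by $K$.

*Step 1: straightness.* Put $g(t)=\varphi(x+tv,v)$. By Fubini's theorem and Euler's identity, for almost every $(x,v)$ we have $g'=\mu g$ for almost every $t$. Hence, locally,
$$|g(t)|\le \exp(K|t-s|)\,|g(s)|.$$
By continuity this holds for all $(x,v)$, so the sign of $g$ is locally constant. Thus $C$ is straight, and the condition $v\in\operatorname{int}C(x+tv)$ is also independent of $t$.

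*Step 2: the conclusion of Lemma 4.* Work near a pair $(x_0,v_0)$ with $v_0\in\partial C(x_0)$, and fix a small $\tau>0$ with $\tau K<1$. Let $\varphi$ be differentiable and satisfy (6) at $(x,v)$. Take $|t|\le\tau$, $z=x+t\hat v$ and $u\in C(z)$. For small $s>0$ we have $\hat v+su\in C(z)$, so straightness gives
$$\varphi(x-tsu,\hat v+su)\le0.$$
Differentiation at $s=0$ yields $(1-t\mu)\nabla_v\varphi(x,v)\cdot u\le0$. Hence
$$-\partial_v\varphi(x,v)\subset C(x+t\hat v)^*\quad\text{for }|t|\le\tau\tag{7}$$
holds for almost every $(x,v)$ near $(x_0,v_0)$. The right side is convex and has closed graph. By (F1), (7) extends to all nearby pairs at which $\varphi(x,\cdot)$ is differentiable. By (F2), it then extends to all nearby pairs. In view of (1), the set in Lemma 4 is locally constant in $t$, hence constant. For $v\in\operatorname{int}C(x)$, that set is $\{0\}$ by Step 1.

*Step 3: transitivity.* Let $x\le_Cy$ and $u\in\operatorname{int}C(y)$. Suppose that the ray $y+\mathbb R_+u$ leaves $x+C(x)$ at a point $y'\in\Omega$. Separating the rest of the ray from $x+\operatorname{int}C(x)$ gives $p\in C(x)^*\setminus\{0\}$ with $p(y'-x)=0$ and $p(u)\le0$. But $p\in C(y')^*$ by Step 2 and $u\in\operatorname{int}C(y')$ by Step 1, a contradiction. Taking closures, we obtain $(y+C(y))\cap\Omega\subset x+C(x)$. Theorem 3 completes the proof. □

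**Example 9.** Let $\Omega=\{(y,t)\in\mathbb R^{n-1}\times\mathbb R:t>0\}$ and $\rho=(t+|y|^2)^{1/2}$, and put
$$C(y,t)=\{(u,\tau):\tau+2y\cdot u\ge2\rho|u|\}.$$
With $e=(0,1)$ we have $\varphi=2\rho|u|-2y\cdot u-\tau$. For $u\ne0$,
$$\nabla_{(y,t)}\varphi=-\frac{|u|}{\rho}\,\nabla_{(u,\tau)}\varphi .$$
So $\le_C$ is a convex order, and for $n\ge2$ its cones are nowhere locally constant.

## 4 The relations between convex orders and half-spaces

An order is *generated by half-spaces* if, whenever $x\not\preceq y$, some closed half-space meets $\Omega$ in an upper set containing $x$ but not $y$. For a constant cone this is the Hahn-Banach theorem, on which linear scalarization rests.

For $p\ne0$, call the hyperplane $\{p=c\}$ *monotone* if $p\in C(y)^*$ at each of its points $y\in\Omega$. If $C$ is straight and the hyperplane is monotone, then
$$\{p\ge c\}\cap\Omega\ \text{ and }\ \{p>c\}\cap\Omega\ \text{ are upper sets for }\le_C.\tag{8}$$
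Otherwise there would be $a\le_Cb$ with $p(b-a)<0$ such that $[a,b]$ meets the hyperplane at some $y$. This is impossible, since $b-a\in C(y)$.

The next lemma integrates Lemma 7 without any further regularity in $x$.

**Lemma 10.** *Let $(x,v)$ be a stable pair of a convex order. There are $\delta,K>0$ such that, whenever $\|y-x\|$, $\|u-v\|$ and $\|w\|$ are at most $\delta$,*
$$\varphi(y+w,u+sw)\le\varphi(y,u)\quad\text{for some }s\in[-K,K].$$

**Proof:** Choose $K$ and a neighborhood of $(x,v)$ on which $\varphi$ is $K/\|e\|$-Lipschitz in its first variable and Gâteaux differentiable in its second. Take $\delta$ so small that $(y+tw,u+sw)$ stays in this neighborhood for $|t|\le2$ and $|s|\le2K$. Put
$$\Phi(t,s)=\varphi(y+tw,u+sw).$$
The partial derivative $\Phi_s$ exists and is continuous by (F1).

Let $p$ be the normal of $C(y+tw)$ at $u+sw+\Phi(t,s)e$ with $p(e)=1$. Then $\Phi_s(t,s)=-p(w)$. Apply Lemma 7 to $w-p(w)e$ and the Lipschitz bound to the remaining part $p(w)e$. As $\varepsilon\downarrow0$,
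$$\Phi(t+\varepsilon,s)\le\Phi(t,s)+K|\Phi_s(t,s)|\varepsilon+o(\varepsilon).$$
By the continuity of $\Phi_s$, it follows that
$$\Phi\big(t+\varepsilon,\ s-K\varepsilon\operatorname{sgn}\Phi_s(t,s)\big)\le\Phi(t,s)+o(\varepsilon).$$
Hence the continuous function $\psi(t)=\min_{|s|\le Kt}\Phi(t,s)$ satisfies $\psi(t+\varepsilon)\le\psi(t)+o(\varepsilon)$ on $[0,1)$. By (F3), $\psi(1)\le\psi(0)$. □

**Theorem 11.** *Let $C$ be a continuous cone mapping with smooth cones in a normed space. The following are equivalent:*

*(i) $\le_C$ is a convex order;*

*(ii) there is a set $\Lambda$ of continuous affine functions on $Y$ such that*
$$C(x)^*=\{p\in Y^*:p-p(x)\in\Lambda\}\quad\text{for all }x\in\Omega.$$

*In this case $\{p=p(x)\}$ is monotone for every $x\in\Omega$ and every nonzero $p\in C(x)^*$, and the order is generated by half-spaces.*

**Proof:** Condition (ii) is equivalent to the monotonicity of all these hyperplanes, as one sees by taking $\Lambda=\{p-p(x):x\in\Omega,\ p\in C(x)^*\}$.

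(i) ⇒ (ii). Let $p\in C(x)^*$, $p(w)=0$ and $x+w\in\Omega$. We must show that $p\in C(x+w)^*$. If $w$ or $-w$ lies in $C(x)$, this is Lemma 4. Otherwise, by straightness, neither lies in $C(x+tw)$ for any $t\in[0,1]$. Fix $u\in C(x+w)$ and put
$$T=\{t\in[0,1]:u+sw\in C(x+tw)\text{ for some }s\in\mathbb R\}.$$
The set $T$ is closed, since an unbounded sequence of admissible values of $s$ would put $w$ or $-w$ in some $C(x+tw)$.

It is also open in $[0,1]$. This is clear at $t$ if $u+sw$ is zero or interior to $C(x+tw)$. In the remaining case the pair $(x+tw,u+sw)$ is stable, and Lemma 10 applies to small multiples of $w$. Since $1\in T$, we get $0\in T$, and hence $p(u)\ge0$.

(ii) ⇒ (i). For any $v$, the set $\{p\in C(x+tv)^*:p(v)=0\}$ does not depend on $t$. By separation, it equals $\{0\}$ exactly when $v$ or $-v$ is interior to $C(x+tv)$. These two alternatives are open in $t$ and exclude each other. So $v\in\operatorname{int}C(x)$ implies $v\in\operatorname{int}C(x+tv)$, and $C$ is straight by the closedness of its graph.

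By (8), $(x+C(x))\cap\Omega$ is an intersection of upper sets of the form $\{p\ge p(x)\}\cap\Omega$. This gives transitivity and the last assertion. Now apply Theorem 3. □

Cones with edges are allowed as long as their normals at stable pairs do not disappear in the limit.

**Theorem 12.** *Let $\le_C$ be a convex order on $\Omega\subset\mathbb R^n$, and let $N(x)$ be the set of unit normals at the stable pairs $(x,v)$. Suppose that*

*(S) $N$ has closed graph in $\Omega\times\mathbb R^n$, and $C(x)=\{v:p(v)\ge0\ \ \forall p\in N(x)\}$ for all $x$.*

*Then the order is generated by half-spaces. Condition (S) holds if the cones are polyhedral with a constant number of facets. It also holds if $C(x)=A(x)D$, where $D$ is the cone of positive semidefinite matrices and the linear isomorphism $A(x)$ depends continuously on $x$.*

**Proof:** Let $p\in N(x)$ and $H=\{p=p(x)\}\cap\Omega$. The set $Z=\{y\in H:p\in N(y)\}$ is closed in $H$. We show that it is open.

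Let $(y,v)$ be stable with normal $p$, and let $w\in\ker p$ be small. Lemma 10 gives $v_1=v+sw\in C(y+w)$ with $|s|\le K$, and $p(v_1)=0$. For $u\in C(y+w)$ near $v_1$, the same lemma applied to $(y+w,u)$ and $-w$ gives $u+s'w\in C(y)$ for some $s'$. Thus $p(u)\ge0$, and convexity yields $p\in C(y+w)^*$. The pair $(y+w,v_1)$ is a boundary pair close to $(y,v)$, so it is stable. Hence $y+w\in Z$.

Therefore $Z=H$, the hyperplane is monotone, and (8) proves the first assertion.

Suppose that every cone has $k$ facets. Facet normals scaled by $p(e)=1$ have norm at most $1/r$. If $y_j\to y$ and the $k$ scaled normals of $C(y_j)$ converge to $q_1,\dots,q_k$, then $\varphi(y,\cdot)=\max_i(-q_i)$. Since $C(y)$ has $k$ facets, the $q_i$ are distinct and are exactly its facet normals. So the facet normals vary continuously, relative interior points of facets give stable pairs, and (S) holds.

In the semidefinite case, the stable pairs correspond to matrices of corank one and their normals to matrices of rank one. This gives (S). □

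Without such a restriction the conclusion fails, even for polyhedral cones containing the Pareto cone.

**Example 13.** Let $\Omega=(-\frac12,\frac12)^3$. For $x\in\Omega$, the function $\sigma\mapsto x_1+\sigma^2x_3-\sigma$ is strictly decreasing on $[-1,1]$ and has one zero $s(x)$ there. This zero has the sign of $x_1$. With $v=y-x$, we have
$$s(x)\le s(y)\iff v_1+s(x)^2v_3\ge0\iff v_1+s(y)^2v_3\ge0 .$$
Thus the cone mapping
$$C_0(x)=\{v:v_2\ge0,\ v_3\ge0,\ v_1+s(x)^2v_3\ge0\}$$
is straight and transitive. Define
$$C(x)=\begin{cases}C_0(x),&x_1\le0,\\ C_0(x)\cap\{v:v_1+v_2\ge0\},&x_1\ge0.\end{cases}$$
All these cones contain $\mathbb R^3_+$, and both formulas give $\mathbb R^3_+$ when $x_1=0$. So $C$ is continuous.

Let $v\in C(x)$. If the line $x+\mathbb Rv$ meets $\{x_1=0\}$ within $\Omega$, then $v\in\mathbb R^3_+$. Otherwise its part in $\Omega$ stays on one side of that plane. In both cases $v$ belongs to all the cones along the line, so $C$ is straight.

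Let $x\le_Cy\le_Cz$, so that $z-x\in C_0(x)$. If $x_1>0$, then $y_1>0$, and both steps satisfy $v_1+v_2\ge0$. Hence $C$ is transitive, and $\le_C$ is a convex order.

Suppose that it is generated by half-spaces, and take $x=(\frac18,0,0)$. The vectors $(-a,a,1)$ with $0<a<\frac1{64}$ show that $C(x)$ has a facet in $\{v_1+v_2=0\}$. Let $y$ be a relative interior point of the corresponding facet of $U(x)$, and let $y^j\to y$ with $y^j\notin U(x)$. There are upper half-spaces $H_j\supset U(x)$ that miss $y^j$. Their normalized coefficients converge to those of $H=\{z:z_1+z_2\ge\frac18\}$, the only supporting half-space at $y$.

Now put $z=(-\frac18,\frac14,0)$ and $u=(-\frac1{64},0,1)\in C(z)$. For small $\varepsilon>0$ we have $z-\varepsilon u\le_Cz+\varepsilon u$. The first point is interior to $H$ and the second lies outside $H$. So $H_j\cap\Omega$ is not an upper set for large $j$, a contradiction.

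A cone in $\mathbb R^n$ is *ellipsoidal* if it is an invertible linear image of the Lorentz cone. Let $\mathcal A$ be the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$, and put $\mathcal A_x=\{\ell\in\mathcal A:\ell(x)=0\}$.

**Theorem 14.** *Let $n\ge3$ and let $C$ be a continuous cone mapping on $\Omega\subset\mathbb R^n$ with ellipsoidal cones. Then $\le_C$ is a convex order if and only if there is a quadratic form $Q$ on $\mathcal A$ such that*
$$C(x)^*\cup(-C(x)^*)=\{p:Q(p-p(x))\ge0\}\quad\text{for all }x\in\Omega.\tag{9}$$

**Proof:** Assume (9), and let $p\in C(x)^*\setminus\{0\}$. At each point $y$ of $\{p=p(x)\}\cap\Omega$, exactly one of $\pm p$ lies in $C(y)^*$. By connectedness it is $p$, and Theorem 11 applies.

Conversely, let the order be convex. Identify $\mathcal A_x$ with $Y^*$, and choose a quadratic form $q_x$ of signature $(1,n-1)$ on $\mathcal A_x$ with $\{q_x\ge0\}=C(x)^*\cup(-C(x)^*)$. By Theorem 11, $q_x$ and $q_y$ have the same nonnegativity set in $\mathcal A_x\cap\mathcal A_y$.

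Suppose that $x$ and $y$ are incomparable. Then $y-x$ is annihilated by an interior point of $C(x)^*$ and by one of $C(y)^*$. So both restrictions have signature $(1,n-2)$. An indefinite form is determined up to a factor by its null cone. Hence the two restrictions are positive multiples of each other.

Choose $x_1\in\Omega$ and $\ell_0\in\mathcal A_{x_1}$ with $q_{x_1}(\ell_0)>0$. Take $x_2,x_3,x_4$ near $x_1$ in $\{\ell_0=0\}$, with no three of the four points collinear. By continuity the points are pairwise incomparable, and we may normalize $q_{x_i}(\ell_0)=1$. The forms $q_{x_1},q_{x_2},q_{x_3}$ then agree on the pairwise intersections of their domains. Use coordinates on $\mathcal A$ whose first three are the evaluations at $x_1,x_2,x_3$. Every quadratic monomial omits one of these three coordinates, so the three forms have a common extension $Q$.

Call $x$ *good* if $q_x$ is a positive multiple of $Q|_{\mathcal A_x}$. We use the following test. Let $x$ be incomparable with three good points $y_1,y_2,y_3$ lying on distinct lines through $x$, and suppose that $Q$ does not vanish identically on any $\mathcal A_x\cap\mathcal A_{y_i}\cap\mathcal A_{y_j}$. Then $q_x=\lambda_iQ$ on $\mathcal A_x\cap\mathcal A_{y_i}$, and the positive numbers $\lambda_i$ coincide. A quadratic form vanishing on three distinct hyperplanes is zero. Hence $x$ is good.

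Every $x$ near $x_4$ passes the test with $y_i=x_i$, because each triple intersection contains a function close to $\ell_0$. So the interior $W$ of the set of good points is nonempty.

Let $x$ be incomparable with some $y\in W$. Choose $\ell\in\mathcal A_x\cap\mathcal A_y$ with $Q(\ell)>0$, and take the $y_i$ near $y$ in $\{\ell=0\}$. The test shows that $x$ is good. Since incomparability is an open condition, $x\in W$.

Finally, let $x\in\Omega$ lie in the closure of $W$, and let $y$ be incomparable with $x$. Then $y$ is incomparable with a point of $W$, so $y\in W$, and hence $x\in W$. Therefore $W=\Omega$. □

The form $Q$ has signature $(1,n)$, or $(2,n-1)$, or $(1,n-1)$ with a one-dimensional kernel. These cases are the projective models of the causal orders of de Sitter, anti-de Sitter and Minkowski space. For the Euclidean Bishop-Phelps cones of [7], the answer is simpler.

**Corollary 15.** *Let $n\ge3$ and let a convex order on $\Omega\subset\mathbb R^n$ have circular cones $C(x)=\{v:|v|\le l(x)\cdot v\}$. Then either $C$ is constant, or there is a closed Euclidean ball $B$ such that $C(x)=\pm\mathbb R_+(x-B)$ for all $x$, with a fixed sign.*

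**Proof:** The matrix of the form $p\mapsto Q(p-p(x))$ is
$$M(x)=A-bx^T-xb^T+\gamma xx^T$$
for some fixed $A,b,\gamma$. Circularity gives $M(x)=mm^T-\alpha I$, where $m$ and $\alpha>0$ depend on $x$.

Let $\gamma=0$. The linear dependence of $I,M(x),M(x)^2$ is a polynomial condition, so it holds for all $x\in\mathbb R^n$. Letting $x$ tend to infinity along rays, we see that $bx^T+xb^T$ always has at most two distinct eigenvalues. It has three when $b$ and $x$ are independent. Thus $b=0$ and $C$ is constant.

Let $\gamma\ne0$, and move the origin so that $b=0$. A nonzero vector orthogonal to $m$ and $x$ shows that $-\alpha$ is an eigenvalue of $A$. So one value of $\alpha$ occurs on a set of positive measure. For this value, the $2\times2$ minors of $A+\alpha I+\gamma xx^T$ vanish identically in $x$, which forces $A=-\alpha I$. Hence $\gamma>0$ and $\pm C(x)^*=\{p:p\cdot x\ge\rho|p|\}$ with $\rho=(\alpha/\gamma)^{1/2}$. Take $B=B(0,\rho)$. The sign is fixed by continuity. □

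## 5 Well-posedness of l-set convex optimization problems

In this section, $C$ is a continuous transitive cone mapping and $\preceq$ is $\le_C$. We assume

(E) there is $e\in Y$ with $\Omega+\mathbb R_+e\subset\Omega$ and $e\in\operatorname{int}C(y)$ for all $y\in\Omega$.

Example 9 satisfies (E). Let $X$ be a nonempty closed convex subset of a finite-dimensional space, and let $f:X\to2^\Omega$ have nonempty compact values. For $\varepsilon\ge0$, put
$$\mathcal F^l(\varepsilon)=\{x\in X:f(x)\preceq^lf(y)+\varepsilon e\ \ \forall y\in X\},$$
$$\mathcal G^l(\varepsilon)=\{x\in X:f(y)\preceq^lf(x)+\varepsilon e\ \ \forall y\in X\}.$$
Up to the sign of $e$, these are the sets of [1] when $C$ is constant. For single-valued $f$, $\mathcal F^l(\varepsilon)$ is the set of [1] for the cone mapping $C\circ f$.

The sets increase with $\varepsilon$. Since $U(A)$ is closed in $\Omega$ for compact $A$,
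$$\mathcal F^l(\varepsilon)=\bigcap_{\varepsilon'>\varepsilon}\mathcal F^l(\varepsilon'),\qquad \mathcal G^l(\varepsilon)=\bigcap_{\varepsilon'>\varepsilon}\mathcal G^l(\varepsilon').\tag{10}$$
Thus the $\mathcal F^l(\varepsilon)$ are the sublevel sets of the *gap function* $F(x)=\inf\{\varepsilon\ge0:x\in\mathcal F^l(\varepsilon)\}$.

Following [1], (lP) is *well-posed* if $\mathcal F^l(0)\ne\emptyset$ and every sequence $x_k\in\mathcal F^l(\varepsilon_k)$ with $\varepsilon_k\to0$ has a subsequence converging to a point of $\mathcal F^l(0)$. The definition for (lQ) uses $\mathcal G^l$.

We call $f$ *l-convex* if, for all $x_1,x_2\in X$ and $t\in[0,1]$,
$$f(tx_1+(1-t)x_2)\preceq^ltf(x_1)+(1-t)f(x_2),$$
and *concave-like* if the same holds with $\subset$ in place of $\preceq^l$. For a constant cone, l-convexity is the $C$-convexity of [1].

**Theorem 16.** *For a continuous transitive cone mapping satisfying (E), the following are equivalent:*

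*(i) $\le_C$ is a convex order;*

*(ii) $F$ is quasi-convex for every $X$ and every l-convex $f$ as above.*

**Proof:** (i) ⇒ (ii). We have
$$\mathcal F^l(\varepsilon)=\bigcap_{z\in f(X)}\{x\in X:f(x)\cap L(z+\varepsilon e)\ne\emptyset\}.\tag{11}$$
Let $a_i\in f(x_i)\cap L(z+\varepsilon e)$ for $i=1,2$. Then $a=ta_1+(1-t)a_2\in L(z+\varepsilon e)$, and some point of $f(tx_1+(1-t)x_2)$ lies below $a$. By transitivity, each set in (11) is convex.

(ii) ⇒ (i). By Theorem 3, it suffices to prove straightness. Let $v\in C(x)$. Choose $\varepsilon>0$ and then $\delta>0$ so small that $z=x+\delta v$ and $z-\varepsilon e$ lie in $\Omega$, and $\varepsilon e-\delta v\in C(z)$. Take $X=\operatorname{conv}\{x,z,z-\varepsilon e\}$ and $f(y)=\{y\}$. Checking the three vertices of $X+\varepsilon e$ shows that $x,z\in\mathcal F^l(\varepsilon)$. By (ii),
$$[x,z]\subset\mathcal F^l(\varepsilon)\subset L(z).$$
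Hence $v\in C(x+tv)$ for $0\le t<\delta$. Since the graph of $C$ is closed, this continues for all $t>0$ with $x+tv\in\Omega$.

For negative $t$, first let $v\in\operatorname{int}C(x)$. If $\sigma\ge0$ and $v\in C(x-\sigma v)$, then $U(x)\subset U(x-\sigma v)$. So $x+\delta v\in\operatorname{int}U(x-\sigma v)$ for small $\delta>0$, and $v\in\operatorname{int}C(x-\sigma v)$. The set of such $\sigma$ is therefore open and closed in $\{\sigma\ge0:x-\sigma v\in\Omega\}$, and it contains $0$. A passage to the limit covers every $v\in C(x)$. □

**Lemma 17.** *For a convex order with smooth cones and a nonempty compact convex set $A\subset\Omega$, the set $U(A)$ is convex.*

**Proof:** Let $z\in\Omega\setminus U(A)$. By (2), $A$ misses $z-C(z)$. Strict separation gives $p\in C(z)^*$ with $\min_Ap>p(z)$. By Theorem 11 and (8), $U(A)\subset\{p>p(z)\}$. Thus $U(A)$ is an intersection of $\Omega$ with open half-spaces. □

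The last step of the next proof is the argument of Beer and Lucchetti [18].

**Theorem 18.** *Let $\preceq$ be a convex order satisfying (E), and let $X$ and $f$ be as above.*

*(i) If $f$ is l-convex and upper semi-continuous, then (lP) is well-posed if and only if its solution set is nonempty and bounded.*

*(ii) If the cones are smooth and $f$ is concave-like and lower semi-continuous with convex values, then (lQ) is well-posed if and only if its solution set is nonempty and bounded.*

*In particular, in either case a problem with a unique solution is well-posed.*

**Proof:** In case (i), the sets (11) are convex by Theorem 16 and closed by upper semi-continuity. In case (ii), the set $P=\bigcap_{y\in X}U(f(y))$ is closed in $\Omega$, and it is convex by Lemma 17. Hence $\mathcal G^l(\varepsilon)=\{x:f(x)+\varepsilon e\subset P\}$ is convex because $f$ is concave-like, and closed by lower semi-continuity.

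Write $S(\varepsilon)$ for either family. Well-posedness clearly makes $S(0)$ nonempty and compact. Conversely, let $\bar x\in S(0)$ and $R>\operatorname{diam}S(0)$, and let $x_k\in S(\varepsilon_k)$ with $\varepsilon_k\to0$.

If $\|x_k-\bar x\|\ge R$ infinitely often, the segments $[\bar x,x_k]$ supply points of $S(\varepsilon_k)$ at distance $R$ from $\bar x$. A cluster point of these lies in every $S(\varepsilon)$ with $\varepsilon>0$, hence in $S(0)$ by (10). This contradicts the choice of $R$. So $\{x_k\}$ is bounded, and for the same reason its cluster points lie in $S(0)$. □

*References:*

[1] D. Qu, C. Cheng, *Well-posedness of l-set optimization problem under variable order structure*.

[2] D. Kuroiwa, On set-valued optimization, *Nonlinear Anal.*, 47, (2001), pp.1395-1400.

[3] P. L. Yu, Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives, *J. Optim. Theory Appl.*, 14, (1974), pp.319-377.

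[4] G. Y. Chen, X. Q. Yang, Characterizations of variable domination structures via nonlinear scalarization, *J. Optim. Theory Appl.*, 112, (2002), pp.97-110.

[5] G. Eichfelder, *Variable Ordering Structures in Vector Optimization*, Springer, Berlin, 2014.

[6] G. Eichfelder, M. Pilecka, Set approach for set optimization with variable ordering structures, Part I, *J. Optim. Theory Appl.*, 171, (2016), pp.931-946.

[7] G. Eichfelder, T. X. D. Ha, Optimality conditions for vector optimization problems with variable ordering structures, *Optimization*, 62, (2013), pp.597-627.

[8] E. Dekel, An axiomatic characterization of preferences under uncertainty: weakening the independence axiom, *J. Econom. Theory*, 40, (1986), pp.304-318.

[9] J. Dubra, F. Maccheroni, E. A. Ok, Expected utility theory without the completeness axiom, *J. Econom. Theory*, 115, (2004), pp.118-133.

[10] E. Karni, N. Zhou, Weighted utility theory with incomplete preferences, *Math. Social Sci.*, 113, (2021).

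[11] L. De Pascale, P. Pegon, The quasi-convex Rockafellar theorem, arXiv:2610.20542, 2026.

[12] A. V. Pogorelov, *Hilbert's Fourth Problem*, Winston, Washington, 1979.

[13] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, Boston, 1994.

[14] V. S. Matveev, E. Scholz, Light cone and Weyl compatibility of conformal and projective structures, *Gen. Relativity Gravitation*, 52, (2020).

[15] A. Papadopoulos, S. Yamada, Timelike Hilbert and Funk geometries, *Differential Geom. Appl.*, 67, (2019).

[16] C. Gerth, P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.*, 67, (1990), pp.297-320.

[17] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[18] G. Beer, R. Lucchetti, Minima of quasi-convex functions, *Optimization*, 20, (1989), pp.581-596.
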